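# Non-Parametric Field Estimation with Finitely Many Types of Binary Sensors in Unbounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimation of a bounded, periodic, $s$-Sobolev field in $d$ dimensions from $n$ randomly deployed binary sensors is considered. The noise is iid and is known only to have zero mean and a bounded $p$-th moment, $p>1$. The sensors come in a fixed number $K$ of types, each an arbitrary randomized one-bit quantizer whose internal randomness is hidden from the fusion center. The minimax order of the integrated mean squared error (MSE), optimized over quantizers and estimators, is determined for all $K,p,s,d$. For $p=2$ it is the larger of $n^{-K/(K+1+d/(2s))}$ and $n^{-2s/(2s+d)}$, so the classical rate is attained exactly when $K\ge1+2s/d$. The minimax order for dithered comparators is also determined, up to a factor $\log n$ in one boundary case. When there are too few types for the classical rate, comparators are optimal for odd $K$, and lose a power of $n$ for even $K$ whatever their dither distributions. If the noise law may vary with location, no fixed $K$ gives the classical rate.

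## I. Introduction

Wang and Ishwar [1] studied a network of identical, randomly placed sensors, each of which compares a noisy field sample with a uniform random threshold. The fusion center learns the bits and the locations, but neither the thresholds nor the noise law. For bounded noise and $d=1$, they showed that a series estimator attains the rate $n^{-2s/(2s+d)}$ of unquantized Sobolev regression, which we call the classical rate. They left unbounded noise and general dither distributions as directions for future work.

This paper determines how far their conclusion extends when the amplitude bound on the noise is replaced by a moment bound.

(i) It does not extend to identical sensors. For every finite $p$, every dither distribution, and indeed every one-bit quantizer, loses a power of $n$.

(ii) We find the minimax order for every fixed number $K$ of sensor types, and hence the exact number of types needed for the classical rate (Theorem 4.1). For finite variance and $d=1$ this number is $\lceil2s+1\rceil$.

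(iii) We find the minimax order for dithered comparators, apart from a logarithm in one boundary case (Theorem 4.2). With too few types for the classical rate, they are optimal if and only if $K$ is odd.

These rates are not obtained by solving a mean estimation problem in each small cell of the domain. Local averaging is optimal when the noise law can change from place to place, and it then misses the classical rate for every $K$ (Theorem 4.3). A common noise law lets the fusion center first recover an accurate but nonlinearly distorted image of the field, and then calibrate the distortion once for the whole network. The exponents reflect how $K$ types can be shared between these two tasks.

In applications, a type may be viewed as a production batch. The statistics of each batch are known, while individual thresholds are never measured.

Among earlier works, Masry and Ishwar [2] analyze the bias, variance and limit law of a particular field estimator for binary sensors. Chen et al. [3] treat heavy-tailed parametric models by truncation and uniform dither, with lower bounds for that quantization scheme. Abdalla and Chen [4] use uniform dither for robust mean estimation. Optimal rates for one-bit estimation of a scalar mean under moment bounds are due to Lau and Scarlett [5], [6] and, in concurrent non-adaptive work, Miao [7] among others. There the decoder knows every realized query, and the number of distinct queries is unrestricted. Jiang, Gao and Cai [8] observe that finite shared randomness rules out exact unbiasedness on $\mathbb R$, and leave the resulting trade-off open. Non-parametric regression under bit budgets is studied in [9], with Gaussian noise and unrestricted encoders. We know of no earlier minimax rate for fields observed through finitely many quantizer types in unknown unbounded noise.

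Several of our tools are borrowed. The passage from two-point tests to linear weights in Lemma 5.2 follows Donoho and Liu [10] and Juditsky and Nemirovski [11]. Ladders of rapidly growing quantizer ranges appear in [12] and [5]. Sinusoidal modulation was used in [13] to reduce an unknown noise law to one value of its characteristic function.

Section II sets up the problem. Section III gives the estimator and the two core bounds, and Section IV states the resulting rates. Proofs are in Section V and closing remarks in Section VI.

## II. Problem Formulation

**Field Model:** The domain is $[0,1)^d$, viewed as a torus, and $\|\cdot\|$ is its $L^2$ norm. In terms of Fourier coefficients, let $\|f\|_{(s)}^2=\sum_{j\in\mathbb Z^d}(1+|j|^2)^s|\tilde f_j|^2$. For fixed $s,a,A>0$, the real-valued field lies in
$$\mathcal F_s=\{f:\ |f|\le a,\ \|f\|_{(s)}\le A\}.$$
This is a periodic, $d$-dimensional version of the Sobolev class of [1]. It contains the small constants, which our lower bound uses.

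**Random Sensor Deployment:** The locations $X_1,\dots,X_n$ are iid with a known density $p_X\ge\nu>0$.

**Additive Noise:** Sensor $i$ measures $Y_i=f(X_i)+Z_i$. The $Z_i$ are iid and independent of the locations. Their unknown law satisfies
$$\mathbb EZ=0,\qquad \mathbb E|Z|^p\le1, \tag{1}$$
where $p>1$ is fixed. We also consider *location-dependent noise*: the pairs $(X_i,Z_i)$ are iid, and (1) holds conditionally on $X_i$.

**Binary Quantization:** A *type* is a measurable function $q:\mathbb R\to[0,1]$. A *design* consists of types $q_1,\dots,q_K$ and labels $k_1,\dots,k_n$, fixed before deployment. Given the locations and measurements, the sensors independently produce bits with $\mathbb P[B_i=1]=q_{k_i}(Y_i)$.

A *threshold type* is a nondecreasing $q$. This covers comparison with a hidden random threshold of any distribution. The model of [1] has $K=1$ and a uniform threshold.

**Reconstruction and Minimax Integrated MSE:** The estimate $\hat f$ is a function of $(X_i,k_i,B_i)_{i\le n}$. The design and estimator may depend on $n$ and on the class parameters. Define
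$$D_n(K)=\inf_{\text{design},\,\hat f}\ \sup_{f\in\mathcal F_s,\ \text{noise}}\mathbb E\|\hat f-f\|^2 .$$
Let $D_n^{\rm th}(K)$ be the same quantity for threshold types, and $D_n^{\rm loc}(K)$ the same quantity for general types and location-dependent noise.

**Notation:** Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $K,p,s,d,a,A,\nu$. Put
$$\delta=\frac d{2s},\qquad r=p-1,\qquad r_k=r^{\lceil k/2\rceil},\qquad g_K=r_1+\dots+r_K,\qquad g_0=0 .$$
Thus $g_K$ sums the first $K$ terms of $r,r,r^2,r^2,\dots$. For a target MSE $\varepsilon^2$, put
$$V=n\varepsilon^2,\qquad W=n\varepsilon^{2+2\delta}.$$
These are the variances per sensor that can be tolerated when estimating one coefficient and $\varepsilon^{-2\delta}$ coefficients, respectively.

## III. Main Results

### A. Proposed estimator

A bounded nonzero function $h:\mathbb R\to\mathbb R$ defines a type as follows. Let $h_{\rm lo}=\min(0,\inf h)$ and $h_{\rm hi}=\max(0,\sup h)$. Use $q=(h-h_{\rm lo})/(h_{\rm hi}-h_{\rm lo})$, and decode the bit as $U=h_{\rm lo}+(h_{\rm hi}-h_{\rm lo})B$. Then $\mathbb E[U\mid Y]=h(Y)$, and a nondecreasing $h$ gives a threshold type.

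The *cost* of the type is the supremum of $\mathbb EU^2$ over $Y=t+Z$, with $|t|\le a$ and $Z$ as in (1). It is at most $\|h\|_\infty^2$. If $h$ has constant sign, one decoded value is $0$, and so
$$\operatorname{cost}(h)=\|h\|_\infty\,\sup\mathbb E|h(t+Z)|. \tag{2}$$

A *channel* is a combination $h=\sum_kc_kh_k$ of the available types. Its cost is $\sum_kc_k^2\operatorname{cost}(h_k)$. Its *response* is $H(t)=\mathbb Eh(t+Z)$, which depends on the unknown noise law.

Take a batch with $n'$ sensors of each type, and a subspace $\mathcal S\subset L^2$ with a finite real orthonormal basis $\{\phi_j\}$. The *series estimate* is $\hat u=\sum_j\hat\alpha_j\phi_j$, where
$$\hat\alpha_j=\frac1{n'}\sum_{i\in\text{batch}}c_{k_i}U_i\frac{\phi_j(X_i)}{p_X(X_i)} .$$
As in [1, Theorem 3.1], $\hat\alpha_j$ has mean $\langle H\circ f,\phi_j\rangle$ and variance at most $\operatorname{cost}/(\nu n')$. Hence
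$$\mathbb E\|\hat u-H\circ f\|^2\le\operatorname{dist}(H\circ f,\mathcal S)^2+\frac{\operatorname{cost}\cdot\dim\mathcal S}{\nu n'} . \tag{3}$$

Our estimator uses a *shape channel*, a *level channel*, and a known space $\mathcal H\subset C[-a,a]$ of dimension $\ell\ge1$.

1. Using $\lfloor n/(2K)\rfloor$ sensors of each type, form the series estimate $\hat u$ for the shape channel in the trigonometric polynomials of degree at most $\lceil\varepsilon^{-1/s}\rceil$ in each variable.

2. Set $f_0=0$ and $I=\lceil\log_2(1/\varepsilon)\rceil$. For $i=1,\dots,I$, take $n_i=\lfloor2^{i-I}n/(4K)\rfloor$ unused sensors of each type. Form the series estimate for the level channel in
$$\mathcal S_i=\operatorname{span}\{f_{i-1},\ \hat u,\ \eta\circ f_{i-1}:\eta\in\mathcal H\},$$
and clip it to $[-a,a]$ to obtain $f_i$.

3. Output $\hat f=f_I$.

At most $n$ sensors are used. The iteration runs at the fusion center and needs no feedback.

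### B. Integrated MSE upper bound

**Theorem 3.1 (Calibration Bound).** *Let $n$ be large and $n^{-1/2}\le\varepsilon\le1/2$. Suppose that the level channel has cost $\lesssim V/\ell$ and response $H_0$, and that the shape channel has cost $\lesssim W$ and a smooth response $H$. Suppose that, uniformly over the laws (1),*

*(a) $|H_0(t)-t|\lesssim\varepsilon$ on $[-a,a]$;*

*(b) $|H'-1|\le1/2$ on $[-a,a]$, $|H(0)|\lesssim1$, and $\sup_{\mathbb R}|H^{(j)}|\lesssim1$ for $1\le j\le\lceil s\rceil$;*

*(c) some $\eta\in\mathcal H$, which may depend on the noise law, satisfies $|H-\eta|\lesssim\varepsilon$ on $[-a,a]$.*

*Then $\mathbb E\|\hat f-f\|^2\lesssim\varepsilon^2$ for all $f\in\mathcal F_s$ and all iid noise satisfying (1).*

The shape channel may be biased by much more than $\varepsilon$. The level channel may be far too noisy to resolve the field by itself.

### C. Integrated MSE lower bound

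**Theorem 3.2 (Necessary Conditions).** *There is a constant $\varepsilon_0>0$ with the following property. Suppose that a design with $K$ types and some estimator have worst-case integrated MSE at most $\varepsilon^2$, where $0<\varepsilon\le\varepsilon_0$. Then:*

*(i) $W\gtrsim1$ and $\varepsilon^{-2}\lesssim V^{g_{K-1}}W^{r_K}$.*

*(ii) If $K$ is even and all types are threshold types, then $\varepsilon^{-2}\lesssim\max\{V^{g_{K-2}}W^{2r_K},\ V^{g_{K-1}}\}$.*

*(iii) If the MSE bound also holds for location-dependent noise, then $\varepsilon^{-2}\lesssim W^{g_K}$.*

## IV. Minimax Integrated MSE Decay Rates

In our notation the classical rate is $n^{-1/(1+\delta)}$. Throughout, $K$ is fixed and $n\to\infty$.

### A. General binary sensors

**Theorem 4.1 (Minimax Rate).** *For every $K\ge1$ and $p>1$,*
$$D_n(K)\asymp n^{-1/(1+\delta)}+n^{-e_K},\qquad e_K=\frac{g_K}{1+g_K+\delta r_K}.$$
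*The classical rate is attained if and only if $\delta g_{K-1}\ge1$.*

Identical sensors therefore have exponent $(p-1)/(p+(p-1)\delta)$, which is always below the classical one. Two types suffice exactly when $p\ge1+2s/d$. For $p=2$ the condition is $K\ge1+2s/d$. Some finite $K$ suffices for every $p\ge2$. For $p<2$, some finite $K$ suffices exactly when $2s/(2s+d)<2(p-1)/p$.

### B. Dithered comparators

**Theorem 4.2 (Minimax Rate for Threshold Types).**

*(i) If $\delta g_{K-1}<1$ and $K$ is odd, then $D_n^{\rm th}(K)\asymp n^{-e_K}$.*

*(ii) If $\delta g_{K-1}<1$ and $K$ is even, then $D_n^{\rm th}(K)\asymp n^{-t_K}$, where*
$$t_K=\max\left\{\frac{g_K}{1+g_K+2\delta r_K},\ \frac{g_{K-1}}{1+g_{K-1}}\right\}<e_K .$$

*(iii) If $\delta g_{K-1}>1$, then $D_n^{\rm th}(K)\asymp n^{-1/(1+\delta)}$. If $\delta g_{K-1}=1$, then*
$$n^{-1/(1+\delta)}\lesssim D_n^{\rm th}(K)\lesssim n^{-1/(1+\delta)}\log n.$$

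The design that beats comparators in case (ii) puts a sinusoid on two types with opposite signs. The sinusoid cancels in their sum, which feeds the level channel. It survives in their difference, which is the shape channel.

### C. Location-dependent noise

**Theorem 4.3 (Minimax Rate without a Common Noise Law).** *For every $K\ge1$ and $p>1$,*
$$D_n^{\rm loc}(K)\asymp n^{-g_K/(1+(1+\delta)g_K)} .$$
*This rate is attained by threshold types and a single series estimate.*

For $p=2$ and $d=s=1$, the three theorems give the following exponents.

| | $K=1$ | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|---|
| General types | 2/5 | 4/7 | 2/3 | 2/3 |
| Threshold types | 2/5 | 1/2 | 2/3 (up to $\log n$) | 2/3 |
| Location-dependent noise | 2/5 | 1/2 | 6/11 | 4/7 |

## V. Proofs

### A. Proof of Theorem 3.1

We use Moser's composition inequality [14], [15, Chapter 13, §3]. For an integer $k\ge1$, a smooth $H$, and a smooth $v$ on the torus with $|v|\le B$, it states that
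$$\|H\circ v\|_{(k)}\le C(1+\|v\|_{(k)}).$$
Here $C$ depends only on $k,d,B$ and the $C^k$ norm of $H$ on $[-B,B]$.

Let $N=\lceil\varepsilon^{-1/s}\rceil$ and $k=\lceil s\rceil$. Let $v$ be the tensor-product de la Vallée Poussin mean of $f$ of order $N$. Then $|v|\le3^da$, $\|f-v\|\lesssim N^{-s}$, and $\|v\|_{(k)}\lesssim N^{k-s}$.

By Moser's inequality, $H\circ v$ is within $O(N^{-k}N^{k-s})$ of a trigonometric polynomial of degree $N$. Since $H$ is Lipschitz, $H\circ f$ is within $O(N^{-s})$ of the same polynomial. Thus (3) gives
$$\mathbb E\|\hat u-H\circ f\|^2\lesssim N^{-2s}+N^dW/n\lesssim\varepsilon^2. \tag{4}$$

Take $\eta$ from (c). The function $f_{i-1}+\hat u-\eta\circ f_{i-1}$ lies in $\mathcal S_i$, and its difference from $f$ is
$$\big[f_{i-1}-f-(H\circ f_{i-1}-H\circ f)\big]+\big[\hat u-H\circ f\big]+(H-\eta)\circ f_{i-1}.$$
By (b), the first bracket has magnitude at most $|f_{i-1}-f|/2$ at every point. Together with (a) and (c), this yields
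$$\operatorname{dist}(H_0\circ f,\mathcal S_i)\le\tfrac12\|f_{i-1}-f\|+\|\hat u-H\circ f\|+C\varepsilon .$$

Apply (3) conditionally on the earlier batches. We have $\dim\mathcal S_i\le3\ell$. Also $n_i\asymp2^{i-I}n$, because $2^{1-I}n\ge\varepsilon n\ge\sqrt n$. So the variance term is $O(2^{I-i}\varepsilon^2)$.

Let $\rho_i=(\mathbb E\|f_i-f\|^2)^{1/2}$. Clipping cannot increase the distance to $f$. Hence (a), (4) and Minkowski's inequality give
$$\rho_i\le\tfrac12\rho_{i-1}+C2^{(I-i)/2}\varepsilon .$$
Therefore $\rho_I\le2^{-I}a+C\varepsilon\sum_{j\ge0}2^{-j/2}\lesssim\varepsilon$. ∎

### B. Proof of Theorem 3.2

Let $b=\min(1,a,A)/2$, and let $\mathcal C$ be the convex set of laws $P$ on $\mathbb R$ with $\int|y|^p\,dP\le b^p$. If $Y\sim P\in\mathcal C$ has mean $\mu(P)$, then $|\mu(P)|\le b$ and $Y-\mu(P)$ satisfies (1). Define
$$\pi_k(P)=\int q_k\,dP,\qquad v_k(P)=\pi_k(P)(1-\pi_k(P)),$$
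$$\chi(P,P')=\sum_k\frac{(\pi_k(P')-\pi_k(P))^2}{v_k(P)},$$
with $0/0=0$. For a bit of any type, $\chi(P,P')$ bounds the chi-square divergence of its law under $P'$ from its law under $P$. It therefore also bounds the Kullback–Leibler divergence.

Fix a smooth nonzero bump $0\le\varphi\le1$ supported inside the unit cube, and put $\tau=5\varepsilon/\|\varphi\|$. Let $N=\lfloor c\varepsilon^{-1/s}\rfloor$ for a small constant $c$, and $m=N^d\asymp\varepsilon^{-2\delta}$.

**Lemma 5.1.**

*(a) If $P,P'\in\mathcal C$ and $n\chi(P,P')\le1/8$, then $|\mu(P')-\mu(P)|\le3\varepsilon$.*

*(b) Let $(P_u)_{0\le u\le1}$ be a measurable family in $\mathcal C$ with $\mu(P_u)=\mu(P_0)\pm u\tau$. Suppose that the $P_u$ are translates of one law, or that the MSE bound holds for location-dependent noise. Then $\sup_u\chi(P_0,P_u)\ge m/(4n)$.*

*Proof.* (a) The laws $P,P'$ describe two constant fields in admissible noise. Under each, $\hat\mu=\int\hat f$ has MSE at most $\varepsilon^2$. The chi-square divergence between the two laws of the data is at most $(1+\chi(P,P'))^n-1<1$. By Cauchy–Schwarz, the two expectations of $\hat\mu$ differ by at most $\varepsilon$. Each is within $\varepsilon$ of its target.

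(b) We use Assouad's argument [16]. Index the $m$ cubes of side $1/N$ by $j$. For $\sigma\in\{0,1\}^m$, put $u_\sigma(x)=\sum_j\sigma_j\varphi(Nx-j)$, and let $Y$ have law $P_{u_\sigma(x)}$ given $X=x$. The noise is admissible under either hypothesis, and the field is $\mu(P_0)\pm\tau u_\sigma$.

We have $\|u_\sigma\|\le1$ and $\|u_\sigma\|_{(k)}\lesssim N^k$ for $k=\lceil s\rceil$, so Hölder's inequality gives $\|u_\sigma\|_{(s)}\lesssim N^s$. These fields thus lie in $\mathcal F_s$ when $c$ and $\varepsilon_0$ are small.

Suppose the conclusion fails. At least $m/2$ cubes have deployment probability at most $2/m$. For such a cube, the Kullback–Leibler divergence of the data law with $\sigma_j=1$ from that with $\sigma_j=0$ is at most $n\cdot\frac2m\cdot\frac m{4n}=\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The two fields are at squared distance $\tau^2\|\varphi\|^2/m$. So the average of the two risks on that cube is at least $\tau^2\|\varphi\|^2/(8m)$. Averaging over $\sigma$ and summing over these cubes gives risk at least $\tau^2\|\varphi\|^2/16>\varepsilon^2$, a contradiction. ∎

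**Lemma 5.2.** *There is $\lambda\in\mathbb R^K$ such that, for all $P,P'\in\mathcal C$,*
$$\Big|\mu(P')-\mu(P)-\sum_k\lambda_k\big(\pi_k(P')-\pi_k(P)\big)\Big|\lesssim\varepsilon, \tag{5}$$
$$\sum_k\lambda_k^2v_k(P)\lesssim V. \tag{6}$$
*If the MSE bound holds for location-dependent noise, $V$ can be replaced by $W$ in (6).*

*Proof.* Let $n_*=n$ in the first case and $n_*=n/m$ in the second. In both cases,
$$n_*\chi(P,P')\le1/8\quad\Longrightarrow\quad|\mu(P')-\mu(P)|\le\tau. \tag{7}$$
In the first case this follows from Lemma 5.1(a). In the second, if the means differed by more than $\tau$, an initial piece of the segment from $P$ to $P'$ would contradict Lemma 5.1(b).

Let $\bar v_k=\sup_{\mathcal C}v_k$. If $\bar v_k=0$, then $\pi_k$ is constant on the convex set $\mathcal C$, and we set $\lambda_k=0$ and omit that coordinate. Define $|z|_*^2=n_*\sum_kz_k^2/\bar v_k$. Each $v_k$ is concave and nonnegative. Averaging near-maximizers therefore gives $P_*\in\mathcal C$ with $v_k(P_*)\ge\bar v_k/(2K)$ for all $k$.

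Given $P,P'$, write $z=\pi(P')-\pi(P)$ and $w=\mu(P')-\mu(P)$. The laws $Q_t=\frac12P_*+\frac12((1-t)P+tP')$ satisfy $n_*\chi(Q_0,Q_t)\le Kt^2|z|_*^2$. Apply (7) with $t=(1+\sqrt{8K}|z|_*)^{-1}$ to get
$$|w|\le C\varepsilon(1+|z|_*).$$

The convex set of all such pairs $(z,w)$ is thus disjoint from the open convex set $\{(z,w):w>C\varepsilon(1+|z|_*)\}$. A separating hyperplane cannot be vertical, since the open set projects onto every $z$. Hence there is an affine function $w_0+\lambda\cdot z$ that is at least $w$ on the first set and at most $C\varepsilon(1+|z|_*)$ everywhere.

It follows that $w_0\le C\varepsilon$ and $\sum_k\lambda_k^2\bar v_k\le C^2n_*\varepsilon^2$. The second bound is (6), in both versions. The first gives (5), on exchanging $P$ and $P'$ for the other sign. ∎

**An informative type.** Fix a centered Laplace law $\Lambda$ with $p$-th absolute moment $(b/2)^p$. Its translates $\Lambda_t$, $0\le t\le\tau$, lie in $\mathcal C$. Complementing bits where necessary, before choosing $\lambda$, we may assume $\pi_k:=\pi_k(\Lambda)\le1/2$. Threshold types remain monotone. Put
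$$\Delta_k=\sup_{0\le t\le\tau}|\pi_k(\Lambda_t)-\pi_k|,\qquad\Gamma=\sum_k|\lambda_k|\pi_k .$$
Since $d\Lambda_t/d\Lambda=1+O(\varepsilon)$ uniformly, and by (6),
$$\Delta_k\lesssim\varepsilon\pi_k,\qquad\sum_k\lambda_k^2\pi_k\lesssim V,\qquad\Gamma\lesssim\sqrt V. \tag{8}$$

By Lemma 5.1(b), some type, say type 1, has $\pi_1>0$ and
$$\Delta_1^2/\pi_1\gtrsim m/n\asymp\varepsilon^2/W. \tag{9}$$
Combining (8) and (9) gives
$$\pi_1\gtrsim1/W,\qquad W\gtrsim1,\qquad|\lambda_1|\lesssim\sqrt{VW}. \tag{10}$$
If $|\lambda_1|\Delta_1\lesssim\varepsilon$, then (9) gives $\lambda_1^2\pi_1\lesssim W$. Using $1/W\lesssim\pi_1\le1$, we obtain
$$|\lambda_1|\Delta_1\lesssim\varepsilon\quad\Longrightarrow\quad|\lambda_1|\pi_1\lesssim\sqrt W\ \text{ and }\ |\lambda_1|\lesssim W. \tag{11}$$
Finally, (5) applied to $\Lambda$ and $\Lambda_t$ gives
$$\Big|\sum_k\lambda_k(\pi_k(\Lambda_t)-\pi_k)\Big|\lesssim\varepsilon,\qquad0\le t\le\tau. \tag{12}$$

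The next lemma limits how far the types can reach into both noise tails. Let $\Phi(x)=Vx^r$, with iterates $\Phi^j$.

**Lemma 5.3.** *Let $1+\Gamma\le S\lesssim V$. Let $\mathcal E$ be a set of types such that*
$$\operatorname{sgn}(y)\,\lambda_k(q_k(y)-\pi_k)\le S\qquad\text{for all }k\in\mathcal E,\ |y|\ge1. \tag{13}$$
*Then $\varepsilon^{-1/r}\lesssim\Phi^j(S)$, where $j=\lfloor(K-|\mathcal E|)/2\rfloor$.*

Note that (13) holds for every type with $|\lambda_k|\le S$.

*Proof.* For $|y|\ge1$, mix $\Lambda$ with an atom at $y$ of mass $\alpha=(b/2)^p|y|^{-p}\le1/4$. The mixture lies in $\mathcal C$ and has $v_k\ge\alpha q_k(y)/4$. So (5) and (6) give
$$\Big|y-\sum_k\lambda_k(q_k(y)-\pi_k)\Big|\lesssim\varepsilon|y|^p,\qquad\sum_k\lambda_k^2q_k(y)\lesssim V|y|^p. \tag{14}$$
The first bound is at most $|y|/2$ for $1\le|y|\le y_*$, where $y_*=c'\varepsilon^{-1/r}$ with a small constant $c'$.

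Outside $\mathcal E$, one of the two signs is carried by at most $j$ of the $\lambda_k$. Suppose it is the positive sign; otherwise use negative $y$ below. List these coefficients as $L_1\le\dots\le L_{j'}$, where $j'\le j$, with types $q_{(1)},\dots,q_{(j')}$. Put $S_i=(K+1)S+L_1+\dots+L_i$. By (13), (14) and $\Gamma\le S$,
$$\frac y2\le S_i+\sum_{l>i}L_lq_{(l)}(y),\qquad1\le y\le y_*,\quad0\le i\le j'.$$

If $4S_i\le y_*$, take $y=4S_i$. For $i=j'$ this gives a contradiction. For $i<j'$, the second part of (14) gives
$$S_i\le\frac1{L_{i+1}}\sum_{l>i}L_l^2q_{(l)}(y)\lesssim\frac{VS_i^p}{L_{i+1}},$$
so $L_{i+1}\lesssim\Phi(S_i)$.

Since $S\lesssim V\le\Phi(S)$, we have $\Phi^i(S)\lesssim\Phi^{i+1}(S)$. Let $i\le j'$ be the first index with $4S_i>y_*$. Induction up to this index gives $y_*<4S_i\lesssim\Phi^i(S)\lesssim\Phi^j(S)$. ∎

**Completion of the proof.** Put $J=\lfloor(K-1)/2\rfloor$. Direct computation gives
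$$\Phi^J(R)^{2r}=V^{g_{2J}}R^{2r_K}. \tag{15}$$
In each case below we show that $\varepsilon^{-1/r}\lesssim\Phi^J(R)$ for a suitable $R$. The asserted inequality then follows from (15), using $r_{K-1}=r_K$ when $K$ is even. Recall that $1\lesssim W\le V$.

*Part (i), $K$ even: $R=\sqrt{VW}$.* By (8) and (10), Lemma 5.3 applies with $\mathcal E=\{1\}$ and $S\asymp\sqrt{VW}$. Here $j=J$.

*Part (i), $K$ odd: $R=\sqrt W$.* Suppose first that $|\lambda_k|\le V$ for some $k\ne1$. Taking $\mathcal E=\{1,k\}$ and $S\asymp V$ gives
$$\varepsilon^{-1/r}\lesssim\Phi^{J-1}(V)=\Phi^J(1)\lesssim\Phi^J(\sqrt W).$$
Otherwise, (8) gives $\sum_{k\ne1}|\lambda_k|\pi_k\lesssim1$ and hence $\sum_{k\ne1}|\lambda_k|\Delta_k\lesssim\varepsilon$. By (12), $|\lambda_1|\Delta_1\lesssim\varepsilon$. Then (11) gives $\Gamma\lesssim\sqrt W$. Take $\mathcal E=\emptyset$ and $S\asymp\sqrt W$.

*Part (ii): $R=\max(W,\sqrt V)$.* Every $\lambda_kq_k$ is monotone. If all are nondecreasing, all terms in (12) are nonnegative, so $|\lambda_1|\Delta_1\lesssim\varepsilon$. By (11), we may take $\mathcal E=\{1\}$ and $S\asymp W+\sqrt V$.

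Otherwise some $\lambda_kq_k$ is nonincreasing. We claim that for this type the left side of (13) is at most $|\lambda_k|\pi_k$. This is clear if $\operatorname{sgn}(y)\lambda_k\le0$. If $\operatorname{sgn}(y)\lambda_k>0$, then $q_k\ge q_k(y)$ on the half-line on the other side of the origin. That half-line has $\Lambda$-measure $1/2$, so $q_k(y)\le2\pi_k$, which proves the claim. Take $\mathcal E=\{k\}$ and $S\asymp\sqrt V$.

*Part (iii).* The proof of (i) used $V$ only through (6) and $W\le V$. By Lemma 5.2, it now applies with $W$ in place of $V$. ∎

### C. Proofs of Theorems 4.1–4.3

The lower bounds follow by substituting $V=n\varepsilon^2$ and $W=n\varepsilon^{2+2\delta}$ into Theorem 3.2. Cross-multiplication shows that each of the inequalities
$$e_K<\frac1{1+\delta},\qquad\frac{g_{K-1}}{1+g_{K-1}}<e_K$$
is equivalent to $\delta g_{K-1}<1$. This proves the stated comparisons of exponents. It remains to construct designs.

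**A ladder of comparators.** Fix a smooth odd function $\psi$ with $\psi(y)=y$ on $[-1,1]$, whose derivative is nonincreasing on $[0,\infty)$ and vanishes on $[2,\infty)$. Let $\psi_R(y)=R\psi(y/R)$. For $Y=t+Z$ with $|t|\le a$,
$$\mathbb E|Y-\psi_R(Y)|\le\mathbb E|Y|\mathbf 1_{\{|Y|>R\}}\le(a+1)^pR^{-r}. \tag{16}$$

Suppose that some *core* types provide the channel $\psi_R$ at cost $O(V)$. Set $R_0=R$ and $R_{i+1}=R_i+VR_i^r$. The function $\psi_{R_{i+1}}-\psi_{R_i}$ is odd and nondecreasing. Its magnitude is at most $2VR_i^r$, and also at most $|y|\mathbf 1_{\{|y|>R_i\}}$.

Its two *halves*, $\max(\cdot,0)$ and $\min(\cdot,0)$, are therefore threshold types, and by (2) and (16) each has cost $O(V)$. Adding $J$ such pairs to the core gives the level channel $\psi_{R_J}$, with cost $O(V)$ and bias
$$\sup_{|t|\le a}|H_0(t)-t|\lesssim R_J^{-r}\le\Phi^J(R)^{-r}. \tag{17}$$

This construction works with any $V'\ge1$ in place of $V$. As the core we may take the single type $\psi_{\sqrt{V'}}$, or the two halves of $\psi_{V'}$. By (15), for each $1\le K'\le K$,
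$$K'\text{ threshold types give a channel of cost }O(V')\text{ and bias }O\big((V')^{-g_{K'}/2}\big). \tag{18}$$

**Location-dependent noise.** Choose $\varepsilon$ so that $\varepsilon^{-2}=W^{g_K}$, and use (18) with $K'=K$ and $V'=W$. The cost and bias bounds hold conditionally on each location. In particular, the conditional mean of the channel at $x$ is within $O(\varepsilon)$ of $f(x)$.

Inequality (3) holds with this conditional mean in place of $H\circ f$. So the trigonometric series estimate of degree $\lceil\varepsilon^{-1/s}\rceil$ has risk $O(\varepsilon^2+\varepsilon^{-2\delta}W/n)=O(\varepsilon^2)$. This proves Theorem 4.3.

**The case $\delta g_{K-1}<1$.** Let $J=\lfloor(K-1)/2\rfloor$. Use $J$ ladder pairs, and choose the remaining one or two types as follows. The quantities $G$ and $M$ are defined below.

| Design | $K$ | Remaining types | $R$ | Shape channel | Exponent $e$ |
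|---|---|---|---|---|---|
| 1 | odd | $\psi_R$ | $\sqrt W$ | $\psi_R$ | $e_K$ |
| 2 | even | halves of $\psi_R$ | $W$ | $\psi_R$ | $g_K/(1+g_K+2\delta r_K)$ |
| 3 | even | $\psi_R$ and $\psi_{\sqrt W}$ | $\sqrt V$ | $\psi_{\sqrt W}$ | $g_{K-1}/(1+g_{K-1})$ |
| 4 | even | $(\psi_R\pm G)/2$ | $\sqrt{VW}$ | $G/M$ | $e_K$ |

In each row set $\varepsilon^2=n^{-e}$. By (15), $\Phi^J(R)^{-r}=\varepsilon$, so (17) gives condition (a) of Theorem 3.1. Since $e<1/(1+\delta)$, $W$ is a positive power of $n$.

Designs 1–3 use only threshold types. Their shape channels cost $O(W)$ and their cores cost $O(V)$; for Design 2 this follows from (2). The shape channel is $\psi_L$ with $L\ge\sqrt W$, so
$$|H'(t)-1|\le\mathbb P[|t+Z|>L],\qquad|H(0)|\le1,\qquad|H^{(j)}|\lesssim L^{1-j}\quad(j\ge1).$$
This gives (b) for large $n$. For (c), choose a constant $\ell$ with $L^{1-\ell}\le\varepsilon$, let $\mathcal H$ be the polynomials of degree less than $\ell$, and apply Taylor's theorem. Theorem 3.1 now proves Theorem 4.2(i)–(ii), and also Theorem 4.1 for odd $K$ in the present case.

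For Design 4, put $M=\varepsilon^{-\delta}$ and $\omega=1/(4(a+1))$, and define
$$G(y)=\frac M\omega(1+\sin\omega y)+\sqrt{M^2+\psi_R(y)^2}.$$
Note that $RM=V$ and $R/M=V/M^2=W\ge1$.

Since $G\ge|\psi_R|$, each of $h_\pm=(\psi_R\pm G)/2$ has constant sign. Moreover, $\|h_\pm\|_\infty\lesssim R$ and $\mathbb E|h_\pm(t+Z)|\lesssim M$. By (2), each costs $O(V)$. Thus the core $h_++h_-=\psi_R$ costs $O(V)$, and the shape channel $(h_+-h_-)/M=G/M$ costs $O(W)$.

The shape response is $H=H_1+H_2$, where
$$H_1(t)=\frac{1+\mathbb E\sin\omega(t+Z)}\omega,\qquad H_2(t)=\mathbb E\,\kappa\Big(\frac{t+Z}M\Big),\qquad\kappa=\sqrt{1+\psi_W^2}.$$
Whatever the noise law, $H_1$ lies in the span of $1,\sin\omega t,\cos\omega t$, with bounded coefficients. Also
$$|H_1'(t)-1|\le\omega\,\mathbb E|t+Z|\le\tfrac14,\qquad|t|\le a. \tag{19}$$

Each derivative of $\kappa$ of positive order is bounded uniformly in $W\ge1$. Hence $|H_2^{(j)}|\lesssim M^{-j}$ for $j\ge1$, while $|H_2(0)|\le2$. So (b) holds for large $n$. Condition (c) holds with $\mathcal H$ spanned by $\sin\omega t$, $\cos\omega t$ and the polynomials of degree less than $\lceil1/\delta\rceil$. Theorem 3.1 gives the rate $n^{-e_K}$ for even $K$.

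**The case $\delta g_{K-1}\ge1$.** Here $K\ge2$. Take $\varepsilon^2=n^{-1/(1+\delta)}$, so that $W=1$ and $V=\varepsilon^{-2\delta}$. By (18), $K-1$ types give a level channel with cost $O(V)$ and bias $O(\varepsilon^{\delta g_{K-1}})=O(\varepsilon)$.

Let the last type, $\sin(\omega y)/\omega$, be the shape channel. Its cost is $O(1)$, it satisfies (b) by (19), and its response lies in the span of $\sin\omega t$ and $\cos\omega t$. Theorem 3.1 completes the proof of Theorem 4.1.

For a threshold design, use instead $h(y)=\arctan(\omega y)/\omega$, which corresponds to Cauchy dither. This function and its derivatives are bounded, and $|h'(y)-1|\le\omega|y|$. So the cost is $O(1)$ and (b) holds.

On the strip $|\operatorname{Im}z|\le2a$, the function $h'(z)=1/(1+\omega^2z^2)$ is analytic and bounded by $4/3$. Hence $H$ is analytic and uniformly bounded on the disc $|z|<2a$. Its Taylor polynomial of degree less than $\ell$ has error $O(2^{-\ell})$ on $[-a,a]$, so (c) holds with $\ell=\lceil\log_2n\rceil$.

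If $\delta g_{K-1}>1$, apply (18) with $K'=K-1$ and $V'=V/\ell$. The bias is still $O(\varepsilon)$, and Theorem 3.1 gives the classical rate. If $\delta g_{K-1}=1$, keep $V'=n^{\delta/(1+\delta)}$ and apply Theorem 3.1 with the larger target $\varepsilon^2=\ell n^{-1/(1+\delta)}$. This proves Theorem 4.2(iii). ∎

## VI. Concluding Remarks

Under a moment bound on the noise, identical binary sensors cannot attain the classical Sobolev rate. With a common noise law, $K$ types attain it exactly when $g_{K-1}\ge2s/d$. Below that threshold, the parity of $K$ decides whether dithered comparison is an optimal way to produce the bit.

One gap remains in these rates: we have not determined whether comparators need an unbounded extra factor, at most $\log n$, when $g_{K-1}=2s/d$. Our designs also use knowledge of $s$, $p$ and $n$. Designs that adapt to $s$ and $p$, and noise laws that vary smoothly across the domain, are natural next questions.
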